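# A direct proof of the complexity bounds for a first-order block-decomposition method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained complexity analysis of the block-decomposition method of Monteiro, Ortiz and Svaiter for minimizing the sum of a smooth convex function and two closed convex functions, assuming that the associated Lagrangian has a saddle point. The analysis rests on one distance inequality and one linear identity between the residual and the step. It gives their pointwise bounds and their conic specialization for every error tolerance $\sigma<1$, and ergodic $O(1/k)$ bounds for every $\sigma\le1$. The ergodic argument averages the linear identity, and so needs no estimate of the individual trial points. Our ergodic $\varepsilon$-bound is sharper than the one supplied by the general framework on which the original proof relies. It implies the $\varepsilon$-bound displayed in the original preprint when $\sigma\ge1/3$. An example shows that the displayed bound can fail when $\sigma\le1/20$.

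## 1 Introduction

Let $\mathcal X$ be a finite dimensional inner product space and consider the problem

$$\min\{f(x)+h_1(x)+h_2(x):x\in\mathcal X\},\tag{1}$$

where $f$ is convex with Lipschitz continuous gradient and $h_1,h_2$ are proper closed convex functions. In [5], Monteiro, Ortiz and Svaiter propose a block-decomposition (BD) method for (1) with a scaling factor and an adaptive extragradient stepsize. Their main results are a pointwise bound (Theorem 4.4), an ergodic bound (Theorem 4.5) and a specialization to conic optimization (Theorem 5.2). All references to [5] are to the preprint of July 27, 2012.

The proofs in [5] have several layers. The method is shown to be an instance of an adaptive BD framework for monotone inclusions, whose convergence theorems are quoted from [4]. That framework builds on [7], where a $2\times2$ eigenvalue condition reduces it to the hybrid proximal extragradient (HPE) method of [9]. The complexity of the HPE method is studied in [6].

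The delicate part of such an analysis is the ergodic $\varepsilon$-bound. The iterates stay in a ball around a solution, but the averages are formed from trial points, which may leave that ball. In [6, 7], the average of the trial points is compared with an average of the iterates, and the discrepancy is estimated through the individual displacements. Later analyses [2, Theorem 3.4] and [1, Theorem 2.3] use the largest displacement. When $\sigma=1$, bounding it takes an argument specific to the method, such as [1, Lemma 3.5].

Our goal is to prove the results of [5] directly, with no framework and no enlargements of operators. The main simplification is that the discrepancy need not be estimated term by term. Each trial point differs from a point of the ball by a *fixed linear function of the residual*. After averaging, the discrepancy is the same function of the averaged residual, which telescopes. This takes a few lines and treats $\sigma<1$ and $\sigma=1$ alike.

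The other ingredients are known. The distance inequality of Lemma 3.1(c), and its use in the pointwise bound, come from [9, 6]; for that bound our contribution is only to remove the intermediate layers. Averaging subgradient inequalities is the usual proof of the transportation formula (see [10]). Linear relations between the residual and the step are standard in prediction-correction methods such as [3]. The closest use of one that we know is [1, Lemma 3.5], where it serves to bound each displacement separately.

One inequality of [5] cannot be proved as displayed. The constant in its ergodic bound (44) omits an additive term that is present in the theorem from which it is derived, and the resulting statement is false for small $\sigma$. We prove a bound that is stronger than (44) with this term restored.

Section 2 collects the facts we use from convex analysis. Section 3 states the method and proves the pointwise and ergodic bounds. Section 4 treats conic optimization. Section 5 gives the counterexample and some final remarks.

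## 2 Basic facts on subdifferentials

For a proper convex function $h$, a point $x$ with $h(x)<\infty$ and $\varepsilon\ge0$, we write

$$\partial_\varepsilon h(x):=\{u: h(x')\ge h(x)+\langle u,x'-x\rangle-\varepsilon\ \ \forall x'\},\qquad \partial h:=\partial_0h.$$

Both sets are empty when $h(x)=\infty$. Adding the two defining inequalities shows that

$$u\in\partial_\varepsilon h(x),\quad u'\in\partial h(x')\quad\Longrightarrow\quad\langle u-u',x-x'\rangle\ge-\varepsilon.\tag{2}$$

We denote the conjugate of $h$ by $h^*$, the indicator function of a set $\mathcal M$ by $\delta_{\mathcal M}$, and the dual of a cone $\mathcal K$ by $\mathcal K^*:=\{w:\langle w,u\rangle\ge0\ \forall u\in\mathcal K\}$. The following textbook facts are needed only in Section 4.

**Proposition 2.1** ([8, Theorems 23.5 and 23.9]). *The following statements hold:*

*a) if $h$ is proper, closed and convex, then $x\in\partial h^*(y)$ if and only if $y\in\partial h(x)$;*

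*b) let $\mathcal K$ be a closed convex cone in a finite dimensional inner product space, let $\mathcal A$ be a linear map such that $\mathcal Ax-b\in\operatorname{ri}\mathcal K$ for some $x$, and set $\mathcal M:=\{x:\mathcal Ax-b\in\mathcal K\}$. Then $u\in\partial\delta_{\mathcal M}(x)$ if and only if $x\in\mathcal M$ and $u=-\mathcal A^*w$ for some $w\in\mathcal K^*$ with $\langle w,\mathcal Ax-b\rangle=0$.*

## 3 The BD method and its complexity

This section states the method of [5] and analyzes it under the following assumptions:

**A.1)** $f,h_1,h_2$ are proper closed convex functions on $\mathcal X$;

**A.2)** $f$ is differentiable on $\mathcal X$ and $\nabla f$ is $L$-Lipschitz continuous, where $L\ge0$;

**A.3)** the set $Z^*$ of solutions $(x,y)$ of

$$0\in\nabla f(x)+\partial h_1(x)+y,\qquad 0\in\partial h_2^*(y)-x\tag{3}$$

is nonempty.

The set $Z^*$ consists of the saddle points of $\mathcal L(x,y):=g(x)+\langle x,y\rangle-h_2^*(y)$, where $g:=f+h_1$. Assumption A.3 is implicit in [5], whose bounds involve the distance to $Z^*$. The relative interior condition imposed there is not needed in this section.

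Given $\theta>0$, we endow $\mathcal X\times\mathcal X$ with the inner product

$$\langle(x,y),(x',y')\rangle_\theta:=\theta^{-1}\langle x,x'\rangle+\langle y,y'\rangle$$

and its norm $\|\cdot\|_\theta$. We write $z_k=(x_k,y_k)$ and $\tilde z_k=(\tilde x_k,\tilde y_k)$.

---

**Algorithm 1: the scaled BD method for (1)**

0) Choose $z_0$, $\theta>0$, $\sigma_1\in(0,1)$ and $\sigma\in[\sigma_1,1]$. Set $k=1$ and, with $\sigma_1^2/0:=\infty$,

$$\tilde\lambda:=\min\left\{\frac{\sigma_1^2}{\theta L},\frac{\sigma}{\sqrt\theta}\right\};\tag{4}$$

1) compute $\tilde x_k:=(I+\tilde\lambda\theta\,\partial h_1)^{-1}\big(x_{k-1}-\tilde\lambda\theta(\nabla f(x_{k-1})+y_{k-1})\big)$;

2) compute $\tilde y_k:=(I+\tilde\lambda\,\partial h_2^*)^{-1}(y_{k-1}+\tilde\lambda\tilde x_k)$;

3) set $s_k=(p_k,q_k):=z_{k-1}-\tilde z_k$ and

$$r_{1,k}:=\frac{p_k}{\theta\tilde\lambda}-q_k,\quad r_{2,k}:=\frac{q_k}{\tilde\lambda},\quad v_k:=(\theta r_{1,k},r_{2,k}),\quad\varepsilon_k:=\frac L2\|p_k\|^2,\tag{5}$$

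and choose $\lambda_k\ge\tilde\lambda$ such that $\lambda=\lambda_k$ satisfies

$$\|s_k-\lambda v_k\|_\theta^2+2\lambda\varepsilon_k\le\sigma^2\|s_k\|_\theta^2;\tag{6}$$

4) set $z_k:=z_{k-1}-\lambda_kv_k$, increase $k$ by one and return to step 1.

---

In [5], $\lambda_k$ is the largest solution of (6). Lemma 3.1(a) below shows that $\tilde\lambda$ is a solution, so that choice is covered. A largest solution exists unless $v_k=0$, in which case $s_k=0$ and $z_{k-1}\in Z^*$.

Fix a point $z^*=(x^*,y^*)$ of the closed set $Z^*$ nearest to $z_0$, and let $d_0:=\|z_0-z^*\|_\theta$. Since a set of saddle points is a product $X^*\times Y^*$, our constants translate into those of [5] by

$$d_0^2=\theta^{-1}d_{1,0}^2+d_{2,0}^2,\qquad\frac1{\tilde\lambda}=\sqrt\theta\max\left\{\frac1\sigma,\frac{L\sqrt\theta}{\sigma_1^2}\right\},\tag{7}$$

where $d_{1,0}:=\operatorname{dist}(x_0,X^*)$ and $d_{2,0}:=\operatorname{dist}(y_0,Y^*)$. Note also that $\|v_k\|_\theta^2=\theta\|r_{1,k}\|^2+\|r_{2,k}\|^2$.

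The next lemma describes a single iteration in terms of the affine function

$$\ell_k(z):=\langle v_k,\tilde z_k-z\rangle_\theta+\varepsilon_k.$$

**Lemma 3.1.** *Under A.1–A.3, the following statements hold for every $k\ge1$:*

*a) $\lambda=\tilde\lambda$ satisfies (6), and*

$$s_k-\tilde\lambda v_k=(\tilde\lambda^2\theta\,r_{2,k},\,0);\tag{8}$$

*b) the residuals satisfy*

$$\begin{aligned}r_{1,k}&\in\nabla f(x_{k-1})+\partial h_1(\tilde x_k)+\tilde y_k\subseteq\partial_{\varepsilon_k}f(\tilde x_k)+\partial h_1(\tilde x_k)+\tilde y_k,\\ r_{2,k}&\in\partial h_2^*(\tilde y_k)-\tilde x_k;\end{aligned}\tag{9}$$

*c) $\ell_k(z^*)\ge0$ and, for every $z\in\mathcal X\times\mathcal X$,*

$$\|z_{k-1}-z\|_\theta^2-\|z_k-z\|_\theta^2\ge2\lambda_k\ell_k(z)+(1-\sigma^2)\|s_k\|_\theta^2.\tag{10}$$

*Proof.* a) By (5), $s_k-\tilde\lambda v_k=(\tilde\lambda\theta q_k,0)$, which is (8). By (4),

$$\|s_k-\tilde\lambda v_k\|_\theta^2=\tilde\lambda^2\theta\|q_k\|^2\le\sigma^2\|q_k\|^2,\qquad2\tilde\lambda\varepsilon_k\le\sigma_1^2\theta^{-1}\|p_k\|^2.\tag{11}$$

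Since $\sigma_1\le\sigma$, adding these inequalities gives (6) for $\lambda=\tilde\lambda$.

b) The two memberships restate steps 1 and 2. For every $x$, convexity and A.2 give

$$f(x)\ge f(x_{k-1})+\langle\nabla f(x_{k-1}),x-x_{k-1}\rangle\ge f(\tilde x_k)+\langle\nabla f(x_{k-1}),x-\tilde x_k\rangle-\varepsilon_k,$$

so $\nabla f(x_{k-1})\in\partial_{\varepsilon_k}f(\tilde x_k)$.

c) By (9), we have

$$r_{1,k}-\tilde y_k\in\partial_{\varepsilon_k}g(\tilde x_k),\qquad r_{2,k}+\tilde x_k\in\partial h_2^*(\tilde y_k).\tag{12}$$

By (3), $-y^*\in\partial g(x^*)$ and $x^*\in\partial h_2^*(y^*)$. Hence (2) gives

$$\langle r_{1,k}-(\tilde y_k-y^*),\tilde x_k-x^*\rangle\ge-\varepsilon_k,\qquad\langle r_{2,k}+(\tilde x_k-x^*),\tilde y_k-y^*\rangle\ge0,$$

and the sum of these inequalities is $\ell_k(z^*)\ge0$. Since $z_{k-1}-z_k=\lambda_kv_k$, both sides of (10) are affine in $z$ with the same linear part. It therefore suffices to check (10) at $z=\tilde z_k$, where it is exactly (6) with $\lambda=\lambda_k$. ∎

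We first derive the pointwise bounds. In view of (7), the next result is Theorem 4.4 of [5], with $\sigma_1^2$ in place of $\sigma^2$ in the numerator of the second bound.

**Theorem 3.2.** *Assume A.1–A.3 and $\sigma<1$. Then, for every $k\ge1$, the inclusions (9) hold and there exists $i\le k$ such that*

$$\sqrt{\theta\|r_{1,i}\|^2+\|r_{2,i}\|^2}\le\frac{d_0}{\tilde\lambda\sqrt k}\sqrt{\frac{1+\sigma}{1-\sigma}},\qquad\varepsilon_i\le\frac{\sigma_1^2d_0^2}{2(1-\sigma^2)\tilde\lambda k}.$$

*Proof.* Summing (10) at $z=z^*$ gives $(1-\sigma^2)\sum_{i=1}^k\|s_i\|_\theta^2\le d_0^2$. Hence $\|s_i\|_\theta^2\le d_0^2/((1-\sigma^2)k)$ for some $i\le k$. By (11), $\tilde\lambda\|v_i\|_\theta\le(1+\sigma)\|s_i\|_\theta$ and $2\tilde\lambda\varepsilon_i\le\sigma_1^2\|s_i\|_\theta^2$, and the bounds follow. ∎

We now turn to the ergodic bounds. Let $\Lambda_k:=\sum_{i=1}^k\lambda_i$, so that $\Lambda_k\ge k\tilde\lambda$. For a sequence $\{u_i\}$, write $u_k^a:=\Lambda_k^{-1}\sum_{i=1}^k\lambda_iu_i$. We use this notation for $\tilde x,\tilde y,\tilde z,r_1,r_2,v$ and $\ell$. The ergodic errors are defined separately by

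$$\varepsilon_{1,k}^a:=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_i\big[\varepsilon_i+\langle r_{1,i}-\tilde y_i,\tilde x_i-\tilde x_k^a\rangle\big],\qquad\varepsilon_{2,k}^a:=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_i\langle r_{2,i}+\tilde x_i,\tilde y_i-\tilde y_k^a\rangle,$$

and $\varepsilon_k^a:=\varepsilon_{1,k}^a+\varepsilon_{2,k}^a$. All subdifferentials are taken with respect to the unscaled inner product.

**Theorem 3.3.** *Assume A.1–A.3; the value $\sigma=1$ is allowed. Then, for every $k\ge1$, we have $\varepsilon_{1,k}^a,\varepsilon_{2,k}^a\ge0$,*

$$\begin{aligned}(r_{1,k}^a,r_{2,k}^a)&\in\partial_{\varepsilon_{1,k}^a}\big(g+\langle\tilde y_k^a,\cdot\rangle\big)(\tilde x_k^a)\times\partial_{\varepsilon_{2,k}^a}\big(h_2^*-\langle\tilde x_k^a,\cdot\rangle\big)(\tilde y_k^a)\\&\subseteq\partial_{\varepsilon_k^a}\big[\mathcal L(\cdot,\tilde y_k^a)-\mathcal L(\tilde x_k^a,\cdot)\big](\tilde x_k^a,\tilde y_k^a),\end{aligned}\tag{13}$$

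*and*

$$\sqrt{\theta\|r_{1,k}^a\|^2+\|r_{2,k}^a\|^2}\le\frac{2d_0}{\Lambda_k}\le\frac{2d_0}{\tilde\lambda k},\tag{14}$$

$$\varepsilon_k^a\le\Big(1+\frac\sigma k\Big)\frac{2d_0^2}{\Lambda_k}\le\Big(1+\frac\sigma k\Big)\frac{2d_0^2}{\tilde\lambda k}.\tag{15}$$

*Proof.* Average the inequalities expressed by (12) and use the convexity of $g$ and $h_2^*$. For all $x$ and $y$, this gives

$$\begin{aligned}g(x)&\ge g(\tilde x_k^a)+\langle r_{1,k}^a-\tilde y_k^a,x-\tilde x_k^a\rangle-\varepsilon_{1,k}^a,\\h_2^*(y)&\ge h_2^*(\tilde y_k^a)+\langle r_{2,k}^a+\tilde x_k^a,y-\tilde y_k^a\rangle-\varepsilon_{2,k}^a,\end{aligned}$$

where $g(\tilde x_k^a)$ and $h_2^*(\tilde y_k^a)$ are finite. Taking $(x,y)=\tilde z_k^a$ shows that both errors are nonnegative. The two inequalities are the first line of (13). The second line follows because, up to a finite constant, the function there is the sum of the two functions in the first line.

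By Lemma 3.1(c), all the iterates $z_i$ lie in the ball $B:=\{z:\|z-z^*\|_\theta\le d_0\}$. Since $\Lambda_kv_k^a=z_0-z_k$, we obtain (14). Summing (10) gives

$$\ell_k^a(z)\le\frac{\|z_0-z\|_\theta^2}{2\Lambda_k}\le\frac{2d_0^2}{\Lambda_k}\qquad\forall z\in B.\tag{16}$$

Moreover, $\varepsilon_k^a=\ell_k^a(\tilde z_k^a)$, because the remaining terms $\langle\tilde y_i,\tilde x_k^a\rangle-\langle\tilde x_i,\tilde y_k^a\rangle$ in the definition of $\varepsilon_k^a$ average to zero.

It remains to move $\tilde z_k^a$ into $B$. Since $\tilde\lambda\le\lambda_i$, the point $z_{i-1}-\tilde\lambda v_i$ lies on the segment $[z_{i-1},z_i]\subseteq B$. By (8), this point equals $\tilde z_i+(\tilde\lambda^2\theta r_{2,i},0)$. Averaging over $i$, we conclude that

$$\hat z:=\tilde z_k^a+(\tilde\lambda^2\theta\,r_{2,k}^a,\,0)\in B.$$

The affine function $\ell_k^a$ has linear part $-\langle v_k^a,\cdot\rangle_\theta$. Therefore

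$$\varepsilon_k^a=\ell_k^a(\hat z)+\tilde\lambda^2\theta\langle r_{1,k}^a,r_{2,k}^a\rangle\le\frac{2d_0^2}{\Lambda_k}+\frac{\sigma\tilde\lambda}2\|v_k^a\|_\theta^2,$$

where we used (16), $\tilde\lambda\sqrt\theta\le\sigma$ and $2\sqrt\theta\langle r_{1,k}^a,r_{2,k}^a\rangle\le\|v_k^a\|_\theta^2$. By (14), the last term is at most $2\sigma\tilde\lambda d_0^2/\Lambda_k^2\le2\sigma d_0^2/(k\Lambda_k)$. This proves (15). ∎

We now compare Theorem 3.3 with Theorem 4.5 of [5]. First, in view of (7), relations (13) and (14) give its conclusions (42) and (43). Second, its remaining conclusion (44) reads

$$\varepsilon_k^a\le\frac{8\sigma}{1-\sigma_1}\cdot\frac{d_0^2}{\tilde\lambda k}.\tag{17}$$

It is derived from [5, Theorem 3.3], which for this method actually gives

$$\varepsilon_k^a\le\Big(2+\frac{8\sigma}{1-\sigma_1}\Big)\frac{d_0^2}{\Lambda_k}.\tag{18}$$

The bound (15) improves on (18) for all parameter values, and it does not deteriorate as $\sigma_1\to1$. Third, (15) implies (17) whenever $(1-\sigma_1)(1+\sigma/k)\le4\sigma$. This holds for every $k$ and $\sigma_1$ when $\sigma\ge1/3$, which includes the values $0.9$ and $0.99$ used in the experiments of [5]. Section 5 shows that (17) is false without some restriction of this kind.

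## 4 Specialization to conic optimization

This section applies the pointwise result to the problem

$$\min\{\langle c,x\rangle:\mathcal A_1x-b_1\in\mathcal K_1,\ \mathcal A_2x-b_2\in\mathcal K_2\}.\tag{19}$$

For $j=1,2$, the map $\mathcal A_j$ is linear from $\mathcal X$ into a finite dimensional inner product space that contains $b_j$ and the closed convex cone $\mathcal K_j$. Problem (19) is the case of (1) in which

$$f=\langle c,\cdot\rangle,\qquad L=0,\qquad h_j=\delta_{\mathcal M_j},\qquad\mathcal M_j:=\{x:\mathcal A_jx-b_j\in\mathcal K_j\}.$$

As in [5], we assume:

**B.1)** problem (19) has an optimal solution;

**B.2)** some $x$ satisfies $\mathcal A_jx-b_j\in\operatorname{ri}\mathcal K_j$ for $j=1,2$.

These assumptions imply A.3. Indeed, an optimal solution $\bar x$ satisfies $-c\in\partial\delta_{\mathcal M_1\cap\mathcal M_2}(\bar x)$. Proposition 2.1(b), applied to $\mathcal K_1\times\mathcal K_2$ and then to each block, gives $-c=u_1+u_2$ with $u_j\in\partial h_j(\bar x)$. By Proposition 2.1(a), the pair $(\bar x,u_2)$ solves (3).

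The following result is Theorem 5.2 of [5].

**Theorem 4.1.** *Assume B.1 and B.2, and apply Algorithm 1 to (19) with $\sigma<1$. Then the following statements hold for every $k\ge1$:*

*a) $\tilde x_k\in\mathcal M_1$, $\tilde x_k+r_{2,k}\in\mathcal M_2$, and there exist $w_{1,k}\in\mathcal K_1^*$ and $w_{2,k}\in\mathcal K_2^*$ such that*

$$c-\mathcal A_1^*w_{1,k}-\mathcal A_2^*w_{2,k}=r_{1,k},\qquad\mathcal A_2^*w_{2,k}=-\tilde y_k,$$

$$\langle w_{1,k},\mathcal A_1\tilde x_k-b_1\rangle=0,\qquad\langle w_{2,k},\mathcal A_2(\tilde x_k+r_{2,k})-b_2\rangle=0;$$

*b) the duality gap satisfies*

$$\langle c,\tilde x_k\rangle-\langle b_1,w_{1,k}\rangle-\langle b_2,w_{2,k}\rangle=\langle r_{1,k},\tilde x_k\rangle+\langle r_{2,k},\tilde y_k\rangle;$$

*c) there exists $i\le k$ such that*

$$\max\big\{\sqrt\theta\|r_{1,i}\|,\|r_{2,i}\|\big\}\le\frac{\sqrt\theta\,d_0}{\sigma\sqrt k}\sqrt{\frac{1+\sigma}{1-\sigma}}.$$

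*Proof.* By (9) and Proposition 2.1(a),

$$r_{1,k}-c-\tilde y_k\in\partial h_1(\tilde x_k),\qquad\tilde y_k\in\partial h_2(\tilde x_k+r_{2,k}).$$

Applying Proposition 2.1(b) to each inclusion gives a). By the two complementarity relations, the left side of b) equals

$$\langle c-\mathcal A_1^*w_{1,k}-\mathcal A_2^*w_{2,k},\tilde x_k\rangle-\langle\mathcal A_2^*w_{2,k},r_{2,k}\rangle,$$

which is the right side by a). Statement c) follows from Theorem 3.2 with $\tilde\lambda=\sigma/\sqrt\theta$. ∎

## 5 Concluding remarks

We first show that (17) can fail. Take $\mathcal X=\mathbb R$ and

$$f=h_2=0,\quad L=0,\quad h_1(x)=x^2/2,\quad\theta=1,\quad\sigma_1=\sigma<1,\quad z_0=(1,0).$$

These data satisfy all the assumptions of [5]. We have $Z^*=\{(0,0)\}$, $d_0=1$ and $\tilde\lambda=\sigma$. Since $h_2^*=\delta_{\{0\}}$, all of $y_k$, $\tilde y_k$ and $r_{2,k}$ vanish. Also,

$$\tilde x_k=\frac{x_{k-1}}{1+\sigma},\qquad p_k=\sigma\tilde x_k,\qquad r_{1,k}=\tilde x_k,\qquad\varepsilon_k=0.$$

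For $x_{k-1}\ne0$, condition (6) becomes $|\sigma-\lambda|\le\sigma^2$, whose largest solution is $\lambda_k=\sigma(1+\sigma)$. With this choice $x_k=(1-\sigma)^k$, and as $k\to\infty$,

$$k\varepsilon_k^a=\sum_{i=1}^k\tilde x_i^2-\frac1k\Big(\sum_{i=1}^k\tilde x_i\Big)^2\longrightarrow\frac1{\sigma(2-\sigma)(1+\sigma)^2}.\tag{20}$$

Inequality (17) would give $k\varepsilon_k^a\le8/(1-\sigma)$. It thus fails for all large $k$ whenever

$$8\sigma(2-\sigma)(1+\sigma)^2<1-\sigma.$$

At $\sigma=1/20$ the two sides are $0.85995$ and $0.95$, and by monotonicity the inequality holds for every $\sigma\le1/20$. Since the limit in (20) is unbounded as $\sigma\to0$, no absolute constant in place of $8$ repairs (17). We do not determine the exact range of parameters for which (17) holds.

The same example shows that (15) has the right order for every $\sigma\in(0,1)$. By (20), $\Lambda_k\varepsilon_k^a/d_0^2$ tends to $1/((2-\sigma)(1+\sigma))\ge4/9$, while (15) bounds it by $2+2\sigma/k$.

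Finally, the proof of (15) uses the fact that the coefficient $\tilde\lambda^2\theta$ in (8) does not depend on $k$. Like the theorems of [5], our results concern a fixed scaling factor $\theta$. They do not cover the dynamic scaling heuristic of [5, Section 6].
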